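# A Sleator–Tarjan Theorem for Cooperative Cache Networks under Synchronized Shot Noise Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shot Noise Model (SNM) of Traverso et al. assumes that the popularity of a content evolves in the same way at all ingress points of a cache network. We show that this synchronization, introduced to save parameters, has a strong algorithmic consequence. We consider equal-size contents on an arbitrary undirected network. Our policy serves each request from the nearest copy and keeps the fetched copy for a time proportional to the distance it travelled. Take any clairvoyant policy that duplicates cached contents only when serving a request, leaving at most $h$ copies en route. For every $\eta>0$, a suitable proportionality constant gives at most $1+\eta$ times its mean total storage and $O((1+1/\eta)^2\log(h+2))$ times its link traffic. The bound is independent of the network. It is also independent of the volumes, profiles and geographical distributions of the contents, which the policy never estimates. A variant with suitable prices at each cache meets individual capacities, in the mean and up to an absolute constant factor. The factor $\log h$ is unavoidable. Synchronization cannot be dropped either: if the geography of a content may change once, every non-anticipating policy can lose a factor $\Omega(\sqrt{\log n})$ in traffic or storage on a line of $n$ caches.

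## I. Introduction

Content delivery networks spend storage in order to save traffic. For one cache, the terms of this exchange were settled by Sleator and Tarjan [2]. Up to an additive constant, LRU with $C$ slots suffers at most $C/(C-C^*+1)$ times the misses of a clairvoyant policy with $C^*\le C$ slots. A little extra memory thus replaces knowledge of the future, up to a constant factor. The operator of a network of caches would like the same assurance, but must decide where to keep each content as well as for how long.

Traverso et al. [1] showed why this is hard in practice. Videos can be short-lived, their audiences differ from place to place, and most of them receive too few requests for their parameters to be estimated. The same measurements revealed one regularity: a content rises and fades at about the same time at different ingress points. The network version of their Shot Noise Model (SNM) adopts this synchronization as an assumption. In this paper we show that it is enough to extend the guarantee of Sleator and Tarjan to cooperative networks of any topology.

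### A. The necessity of a performance guarantee

Most analytical work evaluates a given policy. Che's approximation has been justified for LRU under the SNM [3] and under stationary traffic [4], and has been extended heuristically to networks [1], [5]. Such results do not say how much traffic another policy could save. Optimal placement under rectangular shots is studied in [6], for one cache and for a simple hierarchy.

For general networks, guarantees are available when demand is static. Constant-factor placements can be computed from known demands [7]. Ioannidis and Yeh [8] attain a fraction $1-1/e$ of the optimal caching gain adaptively, and show that path replication with LRU can be arbitrarily suboptimal.

For adversarial demand, the guarantees deteriorate with the size of the network. Distributed paging has a polylogarithmic competitive ratio with polylogarithmically larger caches [9]. Constant-factor larger caches cannot give a constant ratio, even in hierarchies [10]. When storage is rented and copies can be left anywhere en route [11], the ratio is at most logarithmic in the normalized diameter [12]. For deterministic policies on a line it is $\Theta(\sqrt{\log n})$ [13]. Constant ratios are known when all transfers cost the same [14].

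The closest precedent for our approach is Meyerson's online facility location algorithm [15], sharpened in [16]. It opens a facility with probability proportional to the service distance, and is constant-competitive when demands arrive in random order. Its facilities, however, are bought once and never closed. To the best of our knowledge, no guarantee independent of the network size has been published for contents of arbitrary, time-varying popularity on general topologies.

### B. Paper contributions

Our policy applies the rent-or-buy principle [17] to each fetch, much like GreedyDual [18] without refreshes. The contribution lies in its analysis, which uses the randomness of *where* requests arrive and assumes nothing about *when* the requests for a content arrive. All results concern equal-size contents, and our policies fetch from the nearest copy.

**(C1)** Under synchronized traffic, the policy needs only $1+\eta$ times the mean total storage of a clairvoyant policy to be within a factor $O((1+1/\eta)^2\log(h+2))$ of its traffic. The benchmark may duplicate cached contents only when serving a request, leaving at most $h$ copies en route. For $h=0$ the factor is $8(1+1/\eta)^2$ (Sec. IV-B).

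**(C2)** With a suitable distribution of prices, a variant is within a factor $O(\log(h+2))$ in traffic. Its mean occupancy at *every* cache is within an absolute constant factor of the benchmark's capacity there (Sec. IV-C).

**(C3)** Both policies can be run on slightly larger finite caches, at an additive cost that is exponentially small in the smallest cache size (Sec. IV-D).

**(C4)** For non-increasing profiles, the guarantees extend to non-anticipating benchmarks that know all request rates and prefetch for free, once the compulsory traffic is added (Sec. IV-E).

**(C5)** Without synchronization no constant guarantee exists, and the order $\log h$ is optimal (Sec. V).

## II. Network and Traffic Model

The network is a finite connected undirected graph with positive link lengths and shortest-path distance $d$. A repository $o$ stores all contents. Some other nodes host caches, and every ingress point hosts one. Contents have unit size and transfers are instantaneous.

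### A. Synchronized shot noise traffic

Contents are released by a Poisson process of rate $\gamma$ on $[0,\infty)$. Their request patterns, measured from the release time, are i.i.d., with a finite and positive mean number of requests. For a given content, let $t_1<\dots<t_N$ be the request times and $u_1,\dots,u_N$ the ingress points.

In the SNM of [1, Sec. III-C], a content has a volume $V$, a profile $\lambda$ and a geographical distribution $p$. Given these, its requests at ingress $u$ form a Poisson process of rate $Vp_u\lambda(t)$ at age $t$. Conditionally on the parameters and on the request times, the points $u_i$ are therefore i.i.d. with law $p$.

We need only this last property, and only approximately. We call traffic **$\kappa$-synchronized** if, given the request times and the hidden parameters of a content, the $u_i$ are independent and

$$a\,p_u\le \Pr\{u_i=u\}\le b\,p_u\quad\text{for all } i,u,\qquad b/a\le\kappa. \tag{1}$$

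The probability vector $p$ and the numbers $a,b>0$ may depend on the content.

The SNM is $1$-synchronized, whatever the joint law of $(V,\lambda,p)$. So is a model in which the request times follow a viral cascade and the locations are i.i.d. Multiplying the local rates of the SNM by functions of age with values in $[1,g]$ gives $\kappa=g^2$.

### B. Policies and costs

Caches start empty. A request is served by the repository or by a cached copy, along a route chosen by the policy, at a cost equal to the route length. A copy may be deleted at any time. It may also be moved to another cache at any time, at a cost equal to the distance. Copies can be born in three ways:

- at the repository, at any time, to be moved to a cache;
- at the ingress of a request, in any number, when the request is served;
- at up to $h$ other caches on the route of that request, one at each.

We call $h$ the **fan-out** of the policy. Static placements and edge caching have $h=0$. Leave-copy-everywhere on a tree with $h+1$ levels has fan-out $h$. A **clairvoyant** policy knows all future requests.

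The **link cost** $B$ is the upper limit, as $T\to\infty$, of the expected cost incurred in $[0,T]$ divided by $T$. The **mean occupancy** $S_v$ is the upper limit of the time-averaged expected number of copies at cache $v$. The **total storage** is $S=\sum_vS_v$. A policy that respects capacities $C_v$ has $S_v\le C_v$.

Starred symbols refer to the benchmark, and we assume $0<B^*,S^*<\infty$. For a vector of storage prices $\mu_v>0$ we write $\mu\cdot S=\sum_v\mu_vS_v$.

## III. The Lease Policy

Both policies below treat each content separately and serve every request from the nearest copy, counting the repository. Both have fan-out $0$. We denote by $d_i$ the distance from which request $i$ is served.

### A. Basic policy for a common price

Fix one price $\mu>0$ for all caches.

> **Lease policy.** When a request is served from distance $d>0$, its ingress cache keeps the content for a time $d/\mu$.

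Hits do not renew a lease. Since a lease starts only at a cache that lacks the content,

$$B=\mu S=\gamma\,\mathbb E\sum_i d_i . \tag{2}$$

### B. Extension to individual prices

Now let the prices $\mu_v$ be integer powers of two. A request may then be better off leaving copies at cheaper caches nearby, as in Meyerson's treatment of non-uniform facility costs [15].

> **Multi-lease policy.** When a request at $v$ is served from distance $d>0$, do the following for each $\rho\in\{d,d/2,d/4,\dots\}$. Among the cheapest caches within distance $\rho$ of $v$, select the one nearest to $v$, say $w(\rho)$, and give it a lease of duration $2\rho/\mu_{w(\rho)}$.

Ties are broken in a fixed order. Each selected cache that lacks the content receives one copy from $v$, and a cache keeps the content while any of its leases runs. The rule is finite because $w(\rho)=v$ for small $\rho$.

The radii sum to $2d$. A request therefore costs at most $3d$ in transfers and $4d$ in priced storage, so

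$$B+\mu\cdot S\le 7\gamma\,\mathbb E\sum_i d_i. \tag{3}$$

## IV. Analysis of Leases under the SNM

### A. The recency radius

We compare our policies with the benchmark through an intermediate quantity. Fix a content, a price vector $\mu$ and an ingress $u$. Put $r_i=d(u,u_i)$, and for $z\ge0$ define

$$\pi(z)=\min\{\mu_w: d(u,w)\le z\},\qquad \theta(z)=\int_0^z\frac{dy}{\pi(y)} . \tag{4}$$

The minimum is over caches. The function $\pi$ is a non-increasing step function, so $\theta$ is a convex increasing bijection of $[0,\infty)$.

The **recency radius** $\delta(t)$ of $u$ evolves as follows:

- It equals $d(u,o)$ before the first request.
- Between requests it grows at speed $\pi(\delta)$, stopping at $d(u,o)$. Equivalently, $\theta(\delta)$ grows at unit speed.
- At time $t_i$ it jumps from its current value, denoted by $\delta_i(u)$, to $\min\{\delta_i(u),r_i\}$.

Thus $\delta_i(u)\le d(u,o)$, and $\delta_i(u)$ depends only on the times and on $u_1,\dots,u_{i-1}$. Above the level $d(u,w)$ the radius grows at speed at most $\mu_w$. Hence, for every $j<i$ and every cache $w$,

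$$\delta_i(u)\le\max\{d(u,u_j),\,d(u,w)\}+\mu_w(t_i-t_j). \tag{5}$$

We set $\Delta(\mu)=\gamma\,\mathbb E\sum_i\delta_i(u_i)$. Similar space-time radii are used in [11] to bound the offline optimum.

**Lemma 1.** *Let $A_0=2$, and $A_h=6+2\ln h$ for $h\ge1$. For every price vector $\mu$, every clairvoyant policy of fan-out $h$ satisfies*

$$\Delta(\mu)\le A_hB^*+\mu\cdot S^*.$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *Consider $\kappa$-synchronized traffic. For every $\varepsilon\in(0,1)$, the lease policy with price $\mu$ satisfies*

$$\gamma\,\mathbb E\sum_i d_i\le\frac{\kappa^2}{\varepsilon(1-\varepsilon)}\,\Delta(\varepsilon\mu).$$

*The multi-lease policy with price vector $\mu$ satisfies*

$$\gamma\,\mathbb E\sum_i d_i\le 30\,\kappa^2\,\Delta(\mu/2).$$

*Proof:* See Appendix B. ∎

**Remark.** Lemma 2 is where synchronization enters. Consider the requests that arrive while no copy is near $u$. If one of them falls in a small ball around $u$, it earns a long lease there and ends this state of affairs. Each of them falls in the ball with about the same probability $q$, whatever its arrival time. So there are only about $1/q$ of them. For a common price this count covers all distance scales at once, which removes the logarithm of the worst-case analysis.

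### B. Main result for a total storage budget

As in the allocation problem of [1, Sec. V-C], we first constrain only the total storage and leave its distribution among the caches free.

**Theorem 1.** *Consider $\kappa$-synchronized traffic on any network, and any clairvoyant policy of fan-out $h$ with link cost $B^*$ and total storage $S^*$.*

*(i) At every price for which the lease policy uses total storage $S>\kappa^2S^*$, its link cost satisfies*

$$B\le 4\kappa^2A_h\left(\frac{S}{S-\kappa^2S^*}\right)^{2}B^*.$$

*(ii) For every $\eta>0$ there is a price at which*

$$S\le(1+\eta)\,\kappa^2S^*\qquad\text{and}\qquad B\le4\kappa^2A_h\,(1+1/\eta)^2B^*.$$

*Proof:* By (2) and Lemmas 1 and 2,

$$\varepsilon(1-\varepsilon)B\le\kappa^2A_hB^*+\varepsilon\kappa^2\mu S^*. \tag{6}$$

For (i), put $\sigma=\kappa^2S^*/S$ and $\varepsilon=(1-\sigma)/2$. By (2), $\kappa^2\mu S^*=\sigma B$. Since $1-\varepsilon-\sigma=\varepsilon$, inequality (6) becomes $\varepsilon^2B\le\kappa^2A_hB^*$, which is the claim.

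For (ii), put $\sigma=1/(1+\eta)$ and $\varepsilon=(1-\sigma)/2$. The two claimed bounds are $\bar S=\kappa^2S^*/\sigma$ and $\bar B=\kappa^2A_hB^*/\varepsilon^2$. Choose $\mu=\bar B/\bar S$. The right side of (6) then equals $\varepsilon(\varepsilon+\sigma)\bar B=\varepsilon(1-\varepsilon)\bar B$. Hence $B\le\bar B$ and $S=B/\mu\le\bar S$. ∎

**Remark.** Under the SNM we have $\kappa=1$, so any fixed fraction of extra storage suffices. Part (i) requires no tuning. The operator may choose any price and measure the resulting storage, and the guarantee then holds against every benchmark that uses less. The measured occupancies $S_v$ also say how to distribute the storage. The constants are worst-case bounds, not predictions of typical performance.

### C. Extension to individual capacities

**Theorem 2.** *Consider $\kappa$-synchronized traffic on any network with capacities $C_v>0$, and any clairvoyant policy of fan-out $h$ with $S_v^*\le C_v$ for all $v$. There is a finitely supported distribution of price vectors with the following property. If each content independently draws its price vector from it and follows the multi-lease policy, then*

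$$B\le211\,\kappa^2A_hB^*\qquad\text{and}\qquad S_v\le211\,\kappa^2C_v\quad\text{for every } v.$$

*Proof:* For a vector $\mu$ of powers of two, let $x(\mu)$ have the coordinates $B/(A_hB^*)$ and $S_v/C_v$ attained by the multi-lease policy. These are finite and non-negative. Random assignment of price vectors to contents realizes every finite convex combination of the vectors $x(\mu)$.

Let $y=(y_0,(y_v)_v)$ be a strictly positive probability vector. Put $\tilde\mu_v=y_vA_hB^*/(y_0C_v)$, and let $\mu_v$ be the power of two in $[\tilde\mu_v,2\tilde\mu_v)$. By (3) and Lemmas 1 and 2,

$$B+\tilde\mu\cdot S\le210\kappa^2\Delta(\mu/2)\le210\kappa^2\,(A_hB^*+\tilde\mu\cdot C).$$

Multiplying by $y_0/(A_hB^*)$ gives

$$y\cdot x(\mu)\le210\kappa^2. \tag{7}$$

Suppose that no convex combination has all its coordinates below $211\kappa^2$. The separating hyperplane theorem then gives a probability vector $y'$ with $y'\cdot x(\mu)\ge211\kappa^2$ for all $\mu$. Mix $y'$ with the uniform vector, giving the latter a positive weight smaller than $1/211$. The result is a strictly positive $y$ with $y\cdot x(\mu)>210\kappa^2$ for all $\mu$, contradicting (7). ∎

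**Remark.** The price distribution depends on the network and on the overall traffic law, but not on the parameters of the individual content. We prove that it exists and do not analyze a procedure for finding it. The constant has not been optimized.

### D. Finite caches

Theorems 1 and 2 bound mean occupancies. Because contents are treated independently, enforcing hard limits costs little. Let $B_0$ be the link cost of serving every request from the repository.

**Corollary 1.** *Consider either policy above, with link cost $B$ and mean occupancies $S_v$. Let $0<\eta\le1$, and give cache $v$ an integer number $\hat C_v\ge(1+\eta)S_v$ of slots. There is an online implementation that never exceeds these capacities and has link cost at most*

$$B+B_0\exp\big(-\eta^2\min_v\hat C_v/8\big).$$

*Proof:* Keep a directory of the ideal, unconstrained system. Suppose a content enters the ideal cache $v$ while at least $\hat C_v$ other contents are there. Then do not store it physically during that stay, and send to the repository any request that this copy would have served. Every physical copy is also an ideal copy, so the capacities are respected.

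The entry times of a content depend only on its own requests and prices. Given these, the other contents still form a Poisson process. Their number in the ideal cache $v$ at an entry time is therefore Poisson, with mean at most $S_v$. With $y=\eta/(1+\eta)$, the Chernoff bound shows that a stay is refused with probability at most

$$\exp\{\hat C_v(y+\ln(1-y))\}\le e^{-\hat C_vy^2/2}\le e^{-\hat C_v\eta^2/8}.$$

A redirected request at $u$ costs at most $d(u,o)$ more. Summing over requests gives the claim. ∎

### E. Benchmarks with free prefetching

An **oracle policy** knows the request rates of all contents at all places and times. It also knows the past requests, but not the future ones. It may rearrange all caches at any time *at no cost*, and pays only the distance from each request to the nearest copy. No limit is placed on its fan-out.

Let $B_\infty$ be the compulsory traffic, that is, the link cost of nearest-copy service when every ingress keeps forever whatever it has requested.

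**Theorem 3.** *Consider SNM traffic with non-increasing profiles. Theorems 1 and 2 hold for every oracle benchmark, with $\kappa=1$ and with $A_hB^*$ replaced by $2B^*+B_\infty$.*

*Proof:* See Appendix C. ∎

The uniform, exponential and power-law profiles of [1] are all non-increasing.

## V. Limits of the Guarantee

### A. Unsynchronized traffic

The following traffic has a common release time and non-increasing profiles at all ingress points. It departs from the SNM only in that its geographical distribution changes once. The order $\sqrt{\log n}$ is familiar from adversarial lower bounds on the line [11], [13].

**Theorem 4.** *Consider a line with the repository at $0$ and caches at $1,\dots,n$, where $\ln n\ge16$. Let each content have independent Poisson requests at the ingress points. The rate at ingress $u$ is $2^{2n-u}$ at ages $t\le1$, and $1/(t^2\ln n)$ at ages $t>1$. Then some clairvoyant policy of fan-out $0$ has $B^*+S^*\le5\gamma n$, whereas every oracle policy has*

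$$B+S\ge\gamma n\left(\tfrac12\sqrt{\ln n}-1\right).$$

*In particular, every non-anticipating policy has $\max\{B/B^*,S/S^*\}\ge(\sqrt{\ln n}-2)/10$.*

*Proof:* We compute expected costs per content. The total request rate at age $t>1$ is $\nu(t)=n/(t^2\ln n)$.

Up to age $1$, the clairvoyant policy serves requests from the nearest copy and keeps a copy at every requesting ingress. This takes storage at most $n$. For $1\le j<u$, the first request at $u$ costs more than $j$ only if it precedes the first request at $u-j$. This has probability at most $2^{-j}$. The expected cost is thus at most $2$ per ingress, or $2n$ in total.

After age $1$, each copy is kept until the last request at its cache in $(1,n]$, if there is one. This takes expected storage at most $\int_1^nt\,\nu(t)\,dt=n$. All remaining requests go to the repository, at cost at most $n$ each. They arrive either after age $n$ or at an ingress with no request before age $1$. Their expected number is therefore at most $(1+ne^{-2^n})/\ln n<1$. The total cost is at most $5n$.

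Now suppose that an oracle policy holds $k-1$ cached copies at age $t\in[1,n]$.

If $k\le n/8$, let $x=\lfloor n/(4k)\rfloor\ge n/(8k)$. At most $k(2x-1)<n/2$ ingress points are at distance less than $x$ from a copy or from the repository. The mean service distance is then at least $n/(16k)$. Storage and link cost together accrue at rate at least

$$k-1+\frac{\nu(t)\,n}{16k}\ \ge\ \frac{n}{2t\sqrt{\ln n}}-1 .$$

If $k>n/8$, storage alone exceeds the right side, because $\ln n\ge16$. Integrating over $[1,n]$ gives the lower bound. ∎

### B. Large fan-out

We adapt the diamond construction of Imase and Waxman [19] to synchronized traffic.

**Theorem 5.** *Let $h=2^k$ with $k\ge1$. There are a network and SNM traffic with a uniform profile such that some clairvoyant policy of fan-out $h$ has $B^*\le\gamma$ and finite storage. Every policy that observes only past requests and pays for all its transfers has $B\ge\gamma k/5$, even with unlimited storage and fan-out.*

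*Proof:* Start from a link of length $1$ between $o$ and a node $s$. In each of $k$ rounds, replace every link by two parallel branches, each made of two links of half the length joined at a midpoint. All nodes other than $o$ are caches.

For each content, draw an $o$–$s$ path by choosing uniformly between the two branches at every replacement. Let $\sigma_1=s$, and let $\sigma_2,\dots,\sigma_h$ be the midpoints on this path, listed round by round. Ingress $\sigma_j$ has volume $M^{h+1-j}$, spread uniformly over ages $[0,1]$. For large $M$, with probability at least $4/5$, all the $\sigma_j$ are requested and their first requests arrive in the listed order. The request times and the indices $j$ are independent of the path.

The clairvoyant policy fetches along the path and keeps copies at all traversed caches until age $1$. It crosses each link of the path at most once, so $B^*\le\gamma$.

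For the other policy, condition on times and indices that give the listed order. Let $H$ be the set of links crossed so far by the content. It is connected to $o$, and its final length $|H|$ is at most the cost paid.

Consider the instant just before the first request at a midpoint of round $l$. Given the past, its two candidate branches are equally likely. Let $y$ and $y'$ be the lengths of $H$ inside the chosen and the rejected branch, so that $\mathbb Ey=\mathbb Ey'$. Reaching the midpoint requires length $2^{-l}$ inside the chosen branch. Serving the request therefore adds at least $2^{-l}-y$ to $H$.

Summing over midpoints gives $\sum(2^{-l}-y)\le|H|$. The rejected branches have no links in common, so also $\sum y'\le|H|$. Round $l$ has $2^{l-1}$ midpoints on the path. Adding the two inequalities and taking expectations gives $2\,\mathbb E|H|\ge k/2$. The unconditional expected cost is therefore at least $\frac45\cdot\frac k4=\frac k5$. ∎

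## VI. Conclusions

The synchronization observed in [1] changes what online caching can achieve. For cooperative networks with equal-size contents, we found that:

i) leases proportional to the fetch distance are within a constant factor of every clairvoyant policy of bounded fan-out, on every topology, with any fixed fraction of extra mean storage;

ii) this requires no estimate of the popularity, life-span or geography of any content;

iii) a single change in the geography of each content can rule out every such guarantee.

We leave open whether $1+\eta$ extra storage suffices at each individual cache, and how the prices of Theorem 2 can be tuned online.

## Appendix A: Proof of Lemma 1

Fix a content and a horizon $T$, and consider its requests up to $T$. Let $\ell_i$ be the length of the route serving request $i$.

If $i$ is served by a cached copy, consider the period since that copy last served a request, or since its birth if this is its first use. Let $L_i$ be $\ell_i$ plus the distance through which the copy was moved in this period. Let $H_i$ be its priced storage in the period, and $w$ the cheapest cache it occupied. If $i$ is served by the repository, put $L_i=\ell_i$ and $H_i=0$.

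The periods of one copy are disjoint. Hence $\sum L_i$ is at most the link cost of the content in $[0,T]$, and $\sum H_i$ is at most its priced storage. We distinguish three cases.

1. Request $i$ is served by the repository, or is the first use of a copy born there. Then $\delta_i(u_i)\le d(u_i,o)\le L_i$.

2. The copy last served request $j$. Both $u_j$ and $w$ are within distance $L_i+\ell_j$ of $u_i$, and $\mu_w(t_i-t_j)\le H_i$. By (5), $\delta_i(u_i)\le L_i+\ell_j+H_i$.

3. Request $i$ is the first use of a copy born at cache $x_i$ while request $c$ was being served. Put $e_i=\min_{c\le j<i}d(x_i,u_j)$. Applying (5) with the minimizing $j$ gives $\delta_i(u_i)\le L_i+e_i+H_i$.

Each $j$ occurs at most once in case 2. Therefore

$$\sum_i\delta_i(u_i)\le2\sum_iL_i+\sum_iH_i+\sum_{i\text{ in case 3}}e_i. \tag{8}$$

If the copy was born at the ingress $u_c$, then $e_i=0$. So the last sum vanishes when $h=0$.

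For $h\ge1$, let $E_c$ be the set of first uses of the copies born en route at request $c$. These sets are disjoint, and $|E_c|\le h$. For $i\in E_c$, let $y_i\in[0,\ell_c]$ be the position of $x_i$ along the route, measured from $u_c$. Then

$$e_i\le y_i,\qquad e_i\le|y_i-y_j|+L_j\quad\text{for } j\in E_c,\ j<i.$$

Fix $s>0$ and consider the $i\in E_c$ with $e_i>2s$ and $L_i\le s$. Their positions are more than $s$ apart from each other and from $0$. There are thus at most $\min\{h,\ell_c/s\}$ of them, and none if $s>\ell_c$. It follows that

$$\begin{aligned}\sum_{i\in E_c}e_i&=2\int_0^\infty\#\{i\in E_c:e_i>2s\}\,ds\\&\le2\sum_{i\in E_c}L_i+2\int_0^{\ell_c}\min\{h,\ell_c/s\}\,ds\\&=2\sum_{i\in E_c}L_i+2(1+\ln h)\,\ell_c .\end{aligned}$$

Summing over $c$ and using (8), we obtain, for every $h\ge0$,

$$\sum_i\delta_i(u_i)\le A_h\sum_iL_i+\sum_iH_i .$$

Finally, sum over contents, take expectations and divide by $T$. The left side becomes $(\gamma/T)\int_0^Tf(s)\,ds$, where $f(s)$ is the expected sum of the $\delta_i(u_i)$ over the requests for one content up to age $s$. Since $\gamma f(s)$ increases to $\Delta(\mu)$, the lemma follows. ∎

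## Appendix B: Proof of Lemma 2

Condition on the request times and the hidden parameters of a content. Fix an ingress $u$ with $p_u>0$, and let $r_i$, $\pi$ and $\theta$ be as in Sec. IV-A for the prices $\mu$. We also use:

- $D_i$, the distance from $u$ to the nearest copy just before request $i$;
- $q(z)=\sum_{v:\,d(u,v)\le z}p_v$, which is positive for all $z\ge0$;
- $R(z)=\min\{y:\pi(y)=\pi(z)\}$, the distance from $u$ to the nearest cache of price $\pi(z)$.

The variable $D_i$ depends only on $u_1,\dots,u_{i-1}$. Moreover, $D_i\le d(u,o)$ and $d_i\ge D_i-r_i$.

Put $K=G=1$ for the lease policy, and $K=5$, $G=2$ for the multi-lease policy. In both cases, the distinct prices not exceeding a given price $c$ sum to at most $Gc$.

### A. A distant fetch protects its neighborhood

**Claim.** *Suppose that $r_i\le z<D_i/K$, and let $\beta=\max\{r_i,R(z)\}$. Then every request $k>i$ with $t_k\le t_i+\theta(z)-\theta(\beta)$ has $D_k\le K\beta$.*

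Write $c=\pi(z)$. We have $R(z)\le\beta\le z$, so $\pi=c$ on $[\beta,z]$ and $\theta(z)-\theta(\beta)=(z-\beta)/c$. If $z=\beta$ there is nothing to prove. Otherwise, it suffices to show that request $i$ creates a lease longer than $(z-\beta)/c$ within distance $K\beta$ of $u$.

For the lease policy, $R(z)=0$ and $\beta=r_i$. The lease at $u_i$ lasts $d_i/c\ge(D_i-r_i)/c>(z-\beta)/c$, as required.

For the multi-lease policy, $d_i\ge D_i-r_i>4z$. A cache of price $c$ lies within distance $r_i+R(z)\le2\beta$ of $u_i$. There are two cases.

*Case $z\ge5\beta$.* Since $0<z-r_i\le d_i$, the policy uses a radius $\rho\in((z-r_i)/2,\ z-r_i]$. Then $\rho>2\beta$, and all caches within $\rho$ of $u_i$ are within $z$ of $u$. So $w(\rho)$ has price exactly $c$. It lies within $2\beta$ of $u_i$, and hence within $3\beta$ of $u$. Its lease lasts $2\rho/c>(z-\beta)/c$.

*Case $z<5\beta$.* Since $0<4\beta<d_i$, the policy uses a radius $\rho\in[2\beta,4\beta)$. Then $w(\rho)$ has price at most $c$ and lies within $r_i+\rho<5\beta$ of $u$. Its lease lasts at least $4\beta/c>(z-\beta)/c$.

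This proves the claim.

### B. Counting distant fetches

For $t>t_i$ let $z_i(t)=\theta^{-1}(t-t_i)$. This deterministic function increases from $0$ at speed $\pi(z_i(t))$. Call request $i$ **open** at time $t$ if $t_i<t$ and $z_i(t)<D_i/K$. Then

$$\frac1K\sum_iD_i=\int Y(t)\,dt,\qquad Y(t)=\sum_{i\text{ open at }t}\pi(z_i(t)). \tag{9}$$

We show that, for every $t$ and every number $x\in[0,d(u,o)]$,

$$\mathbb E\,Y(t)\le\sum_{i:\,t_i<t}\pi(z_i(t))\,\mathbb I\{z_i(t)\le x\}+\mathbb I\{x<d(u,o)\}\,\frac{G\,\pi(x)}{a\,q(x)}. \tag{10}$$

Write $z_i=z_i(t)$. The first term bounds the contribution of the requests with $z_i\le x$. If $x=d(u,o)$, no other request is open, because $D_i\le d(u,o)$.

Otherwise, group the requests with $z_i>x$ according to the value of $\pi(z_i)$, which is a price not exceeding $\pi(x)$. The groups are deterministic.

*Each group contains at most one open request with $r_i\le x$.* Indeed, let $i$ be such a request, and let $k>i$ belong to the same group. Put $\beta=\max\{r_i,R(z_i)\}$. We have $r_i\le x<z_k$ and $R(z_i)=R(z_k)\le z_k$, so $\beta\le z_k$. Therefore

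$$t_k=t-\theta(z_k)\le t-\theta(\beta)=t_i+\theta(z_i)-\theta(\beta).$$

The claim, applied with $z=z_i$, gives $D_k\le K\beta\le Kz_k$. So $k$ is not open.

Whether $i$ is open depends only on $u_1,\dots,u_{i-1}$. By (1), the event $r_i\le x$ is independent of these and has probability at least $a\,q(x)$. In each group we thus have

$$a\,q(x)\sum_i\Pr\{i\text{ is open}\}\le\sum_i\Pr\{i\text{ is open},\ r_i\le x\}\le1 .$$

The prices of the groups sum to at most $G\pi(x)$, which proves (10).

### C. Choosing the ball

Let $\delta(t)$ be the recency radius of $u$ for the *reduced* prices $\varepsilon\mu$, and write $\delta_i=\delta_i(u)$. Below $d(u,o)$, this radius grows at speed $\varepsilon\pi(\delta)$, so $\theta(\delta)$ grows at speed $\varepsilon$.

The left side of (10) is a number, and the inequality holds for all $x$. We may therefore substitute $x=\delta(t)$ on the right, take expectations and integrate over $t$. With (9), this gives

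$$\frac1K\sum_i\mathbb ED_i\le\sum_i\mathbb E\,I_i+\frac Ga\,\mathbb EJ, \tag{11}$$

where

$$I_i=\int_{t_i}^\infty\pi(z_i(t))\,\mathbb I\{z_i(t)\le\delta(t)\}\,dt,\qquad J=\int\mathbb I\{\delta(t)<d(u,o)\}\,\frac{\pi(\delta(t))}{q(\delta(t))}\,dt .$$

To bound $I_i$, suppose that $z=z_i(t)\le\delta(t)$. Then

$$\theta(z)\le\theta(\delta(t))\le\theta(\delta_i)+\varepsilon(t-t_i)=\theta(\delta_i)+\varepsilon\theta(z).$$

By convexity, $\theta((1-\varepsilon)z)\le(1-\varepsilon)\theta(z)\le\theta(\delta_i)$, so $z\le\delta_i/(1-\varepsilon)$. Changing the variable from $t$ to $z$ gives

$$I_i\le\frac{\delta_i}{1-\varepsilon}. \tag{12}$$

To bound $J$, let $\Phi(x)=\int_0^xdz/q(z)$. Between requests, $\Phi(\delta(t))$ increases by a total of $\varepsilon J$. The radius starts at $d(u,o)$ and returns there after the last request. The total increase therefore equals the sum of the downward jumps:

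$$\varepsilon J=\sum_i\int_0^{\delta_i}\frac{\mathbb I\{r_i\le z\}}{q(z)}\,dz .$$

The variable $r_i$ is independent of $\delta_i$, and $\Pr\{r_i\le z\}\le b\,q(z)$. Hence

$$\varepsilon\,\mathbb EJ\le b\sum_i\mathbb E\delta_i. \tag{13}$$

Combining (11)–(13), and showing the dependence on $u$, we obtain

$$\sum_i\mathbb ED_i(u)\le K\left(\frac1{1-\varepsilon}+\frac{G\kappa}{\varepsilon}\right)\sum_i\mathbb E\delta_i(u).$$

It remains to average over $u$. We have $d_i=D_i(u_i)$, and $u_i$ is independent of the functions $D_i(\cdot)$ and $\delta_i(\cdot)$. By (1),

$$\mathbb Ed_i\le b\sum_up_u\,\mathbb ED_i(u),\qquad a\sum_up_u\,\mathbb E\delta_i(u)\le\mathbb E\delta_i(u_i).$$

Removing the conditioning and using $\kappa\ge1$, we conclude that

$$\gamma\,\mathbb E\sum_id_i\le\kappa^2K\left(\frac1{1-\varepsilon}+\frac G\varepsilon\right)\Delta(\varepsilon\mu).$$

With $K=G=1$ this is the first statement of the lemma. With $K=5$, $G=2$ and $\varepsilon=1/2$ it is the second. ∎

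## Appendix C: Proof of Theorem 3

The proofs of Theorems 1 and 2 use the benchmark only through Lemma 1. It therefore suffices to show that every oracle policy satisfies

$$\Delta(\mu)\le B_\infty+2B^*+\mu\cdot S^*. \tag{14}$$

Condition on the parameters of a content, and let $\nu(t)=V\lambda(t)$. Fix an age $t$ with $\nu(t)>0$. Let $\delta(u,t)$ be the recency radius of $u$ for the prices $\mu$. Let $g(u,t)$ be the distance from $u$ to the nearest of $o$ and the ingress points of earlier requests.

Take any deterministic set $F$ of caches, and assign each ingress to its nearest point of $F\cup\{o\}$. In the cell of $o$ we use $\delta(u,t)\le d(u,o)$.

Now consider the cell of some $f\in F$ with $p$-mass $P_f>0$. Let $T_f$ be the time since the last request from this cell, or $t$ if there was none. Since $\nu$ is non-increasing,

$$\mathbb ET_f\le\int_0^te^{-\nu(t)P_fs}\,ds\le\frac1{\nu(t)P_f}.$$

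For $u$ in this cell, (5) and $\delta(u,t)\le d(u,o)$ give

$$\delta(u,t)\le d(u,f)+\mu_fT_f+\begin{cases}d(f,v)&\text{if the last request of the cell was at }v,\\ g(u,t)&\text{if the cell had no request.}\end{cases}$$

Given that the cell had a request, its last one was at $v$ with probability $p_v/P_f$. Multiply by $\nu(t)p_u$, take expectations and sum over all cells. This yields

$$\nu(t)\sum_up_u\mathbb E\delta(u,t)\le\nu(t)\sum_up_u\mathbb Eg(u,t)+2\nu(t)\sum_up_u\,d(u,F\cup\{o\})+\sum_{f\in F}\mu_f .$$

The inequality holds for every $F$, so it also holds in expectation for the oracle's random placement just before age $t$. Because the oracle is non-anticipating, the expectation of the second term on the right is twice its rate of link cost. The expectation of the third term is its rate of priced storage, and the first term is the rate of compulsory traffic.

Sum over contents, integrate over $[0,T]$ and divide by $T$. Letting $T\to\infty$ as in Appendix A gives (14). ∎
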